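# The Exact Worst-Case Price of Anarchy of Linear Feedback Equilibria in Linear-Quadratic Differential Games of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Başar and Zhu introduced the prices of anarchy (PoA), information (PoI) and cooperation (PoC) for differential games, and analyzed the first two for a scalar state. We treat stabilizing linear feedback equilibria of $N$-player linear-quadratic games with nonnegative state weights in any dimension $n$. The PoA is bounded uniformly over all plants and state weights if and only if the input matrices and the second moment of the initial state all have the same range.

Our other results assume that the initial state is a random impulse through the players' inputs, which is no restriction when $n=1$. The worst-case PoA then equals an explicit ratio of input matrices, and it is $N$ when the players have the same normalized input matrix. For arbitrary input matrices, altruism of level $\alpha>0$ gives the sharp bound $1/(\alpha(2-\alpha))$. In contrast, the open-loop PoA and the PoI are unbounded already for $n=2$. For selfish players with a common input matrix and a plant without eigenvalues in the open right half-plane, the worst feedback PoA has order $N^{1-1/(2n)}$ for fixed $n$, and the least PoI has order $1/n+1/N$.

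## 1 Introduction

Nash equilibria are seldom efficient [1], and the *price of anarchy* (PoA) measures how much is lost [2]. In static games the index owes its influence to bounds that hold for an entire class, such as $4/3$ for nonatomic routing with affine latencies [3]. Such bounds are usually proved by letting each player deviate to her part of the social optimum [4]. This argument does not carry over directly to a differential game (DG) with feedback information, because a deviation changes the state and hence the actions of all other players.

Başar and Zhu [5] brought the PoA to DGs. They also introduced the *price of information* (PoI), which compares open-loop (OL) and feedback (FB) equilibria, and the *price of cooperation* (PoC), which measures the effect of altruism. For scalar linear-quadratic (LQ) games they obtained PoA bounds that depend on the data of the game. For zero drift and a large population they placed the PoI between $\sqrt2/2$ and $\sqrt2$. They left non-scalar games and the analysis of the PoC open.

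Later work has treated linear-state games [6], mean field games [7, 8], and Markov games with decoupled dynamics [9]. Price-of-stability estimates are available for guaranteed-cost equilibria of LQ games [10]. To our knowledge, no bound on the feedback PoA of non-scalar LQ DGs was known that is uniform over the plant and the state weights. The coupled Riccati equations of these games may have many solutions, and the scalar reduction used in [5] does not apply to them.

In this paper we determine when a uniform bound exists for stabilizing linear FB equilibria. Apart from that characterization, the results below assume that the initial state is *matched*, meaning that it is produced by a random impulse through the players' inputs. In a scalar game every nonzero initial state is matched.

1. **Anarchy.** Let $S_i=B_iR_i^{-1}B_i'/\mu_i$, where $B_i$, $R_i$ and $\mu_i$ are Player $i$'s input matrix, control weight and social weight. The worst-case PoA is exactly the least $\kappa$ such that $\sum_jS_j\preceq\kappa S_i$ for all $i$ (Theorem 1).
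2. **Cooperation.** If each player gives every other player's cost a relative weight in $[\alpha,1]$, where $\alpha>0$, the PoA is at most $1/(\alpha(2-\alpha))$. This holds for all input matrices, dimensions and numbers of players, and the constant is sharp (Theorem 2).
3. **A common channel.** If selfish players have the same normalized input matrix, no equilibrium costs more than leaving the whole control task to one player (Theorem 3). For plants without eigenvalues in the open right half-plane, the $\sqrt N$ growth found in [5] becomes $N^{1-1/(2n)}$ (Theorem 4).
4. **Information.** The OL PoA is unbounded in dimension two, even for nearly identical players (Theorem 5), and so is the PoI. For the games and plants of Theorem 4, the least PoI has order $1/n+1/N$ (Theorem 6).

The closest analogue of Theorem 2 is the bound $1/\alpha$ of Chen and Kempe for nonatomic routing [11]. Altruism is not beneficial in general: it can raise the PoA of congestion games [12] and make equilibria of quadratic games diverge [13]. Fershtman and Nitzan [14] showed in a scalar symmetric model that feedback aggravates free riding, and Corollary 1 is a multivariable result of that kind. Our frequency-domain arguments start from Kalman's return-difference identity [15], whose version for games is due to Huang, Zhang and Zhu [16].

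Section 2 formulates the problem. Section 3 treats feedback games, Section 4 open-loop games, and Section 5 the PoI. Section 6 gives illustrations, and Section 7 concludes.

## 2 General Problem Formulation

There are $N\ge2$ players. The state $x\in\mathbb R^n$ and the costs are given by
$$
\dot x=Ax+\sum_{i=1}^NB_iu_i,\quad x(0)=x_0,\qquad
L_i=\int_0^\infty\big(x'Q_ix+u_i'R_iu_i\big)\,dt .
$$
We assume that $B_i\ne0$, $R_i\succ0$, $Q_i\succeq0$ and $\sum_iQ_i\succ0$, and that $(A,[B_1,\dots,B_N])$ is stabilizable. The social cost is $\sum_i\mu_iL_i$, with $\mu_i>0$.

Replacing $L_i$ by $\mu_iL_i$ and $u_i$ by $(\mu_iR_i)^{1/2}u_i$ does not change the equilibria. We therefore take $\mu_i=1$ and $R_i=I$ from now on, and put
$$
S_i=B_iB_i',\qquad S=\sum_iS_i,\qquad Q=\sum_iQ_i .
$$

The initial state may be random. It is observed by all players and has second moment $X=\mathbb E\,x_0x_0'\neq0$. We write $J=\mathbb E\sum_iL_i$, and $J^\circ$ for the minimum of $J$.

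**Definition 1** [Matched initial state]. The initial state is *matched* if $X$ is a positive multiple of $S$.

This is the case when $x_0=\sum_iB_iw_i$ with independent standard normal vectors $w_i$. Under stabilizing linear feedback, $J$ is then also the long-run average cost when independent unit white noise is added at every input. Scaling $X$ does not affect cost ratios.

To describe cooperation, we let Player $i$ minimize $\sum_j\alpha_{ij}L_j$, where $\alpha_{ii}=1$ and $0\le\alpha_{ij}\le1$. In the notation of [5], $\alpha_{ij}=\lambda_i^j\mu_i/(\lambda_i^i\mu_j)$. The players are *selfish* if $\alpha_{ij}=0$ for $i\ne j$. Efficiency is always measured by $J$.

**Definition 2** [Nash equilibrium (NE)]. A *feedback NE* is a profile $u_i=-F_ix$ such that $A_c=A-\sum_iB_iF_i$ is Hurwitz and no player can lower her objective, for any $x_0$, by using another stabilizing gain. An *open-loop NE* assigns measurably to each $x_0$ square-integrable controls with a square-integrable state, such that no player gains from a deviation that preserves square integrability.

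**Definition 3** [PoA and PoI]. The prices of anarchy $\rho^{FB}$ and $\rho^{OL}$ are the suprema of $J/J^\circ$ over the respective equilibria. The price of information is $\chi=\rho^{OL}/\rho^{FB}$.

We do not study existence of equilibria, and each index is considered only for games in which it is defined. Every example used to prove sharpness comes with explicit equilibria.

## 3 LQ Feedback Differential Games

### 3.1 Game and Team Models

By the standard characterization (see [17] or [16, Theorem 1]), the feedback NE are exactly the profiles $F_i=B_i'M_i$ obtained from symmetric solutions of
$$
A_c'K_i+K_iA_c+Q_i+M_iS_iM_i=0,\qquad M_i=\sum_j\alpha_{ij}K_j,\qquad A_c=A-\sum_jS_jM_j, \tag{1}
$$
with $A_c$ Hurwitz. Then $K_i\succeq0$ and $L_i=x_0'K_ix_0$. With $K=\sum_iK_i$, we have $J=\operatorname{tr}(XK)$.

The team optimum is $J^\circ=\operatorname{tr}(XH)$, where $H\succ0$ is the stabilizing solution of
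$$
A'H+HA+Q-HSH=0. \tag{2}
$$
Optimality gives $K\succeq H$. The next lemma turns this lower bound on $K$ into an upper bound.

**Lemma 1** [Trace inequality]. *Let $W_j=\sum_i\alpha_{ij}(2-\alpha_{ij})S_i$. Every feedback NE satisfies*
$$
\sum_j\operatorname{tr}(W_jK_j)\le\operatorname{tr}(SH).
$$
*In particular, if $S\preceq cW_j$ for all $j$, then $\operatorname{tr}(SK)\le c\operatorname{tr}(SH)$.*

*Proof.* For each $i$,
$$
\begin{pmatrix}K&M_i\\ M_i&\sum_j\alpha_{ij}^2K_j\end{pmatrix}
=\sum_j\begin{pmatrix}1&\alpha_{ij}\\ \alpha_{ij}&\alpha_{ij}^2\end{pmatrix}\otimes K_j\succeq0 .
$$
Taking the Schur complement gives $M_iK^{-1}M_i\preceq\sum_j\alpha_{ij}^2K_j$. Hence
$$
\sum_i\operatorname{tr}\big(S_i(2M_i-M_iK^{-1}M_i)\big)\ge\sum_j\operatorname{tr}(W_jK_j). \tag{3}
$$
Now sum (1) over $i$, multiply by $K^{-1}$ and take the trace. This shows that the left side of (3) equals $2\operatorname{tr}A+\operatorname{tr}(QK^{-1})$. In the same way, (2) gives
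$$
\operatorname{tr}(SH)=2\operatorname{tr}A+\operatorname{tr}(QH^{-1}).
$$
Since $K^{-1}\preceq H^{-1}$, the result follows. ∎

### 3.2 Price of Anarchy (PoA)

For $Y,Z\succeq0$, let $[Y:Z]=\inf\{c\ge0:Y\preceq cZ\}$. This is finite exactly when $\operatorname{ran}Y\subseteq\operatorname{ran}Z$. Define
$$
\kappa=\max_i\,[S:S_i].
$$
Fix $B_1,\dots,B_N$ and $X$. Let $\rho^*(X)$ be the supremum of $\rho^{FB}$, for selfish players, over all $A$ and $Q_1,\dots,Q_N$.

**Theorem 1** [Worst-case PoA].

*(i) If the initial state is matched, then $\rho^*(X)=\kappa$. In particular, it equals $N$ in every dimension when $S_1=\dots=S_N$.*

*(ii) For general $X$, the value $\rho^*(X)$ is finite if and only if*
$$
\operatorname{ran}X=\operatorname{ran}B_1=\dots=\operatorname{ran}B_N .
$$
*In that case $\kappa\le\rho^*(X)\le1+(\kappa-1)[X:S][S:X]$.*

*Both statements remain true if every $Q_i$ is required to be positive definite.*

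The lower bounds come from the following construction.

**Lemma 2.** *Let $r\in\{1,2\}$. Let $k_1,\dots,k_r$ be linearly independent vectors with $k_i'S_ik_i>0$ and $\sum_ik_i'Xk_i>0$. Define the $r\times r$ matrix $\Lambda$ by*
$$
\Lambda_{ii}=\tfrac12k_i'S_ik_i,\qquad \Lambda_{ij}=k_i'S_jk_j\quad(i\ne j).
$$
*If $r=2$, assume that $\det\Lambda<0$. Let $a$ be the positive eigenvalue of $\Lambda$, let $\ell$ be a corresponding left eigenvector, and put $h=\sum_i\ell_ik_i$. Then*
$$
\rho^*(X)\ge\frac{(h'Sh)\sum_ik_i'Xk_i}{2a\,h'Xh}, \tag{4}
$$
*where the right side is $+\infty$ if $h'Xh=0$. Games with all $Q_i\succ0$ suffice for this bound.*

*Proof.* We first build a solution with zero state weights. Choose a Hurwitz matrix $A_c$ with $k_i'A_c=-\Lambda_{ii}k_i'$ for $i\le r$. Set $K_i=k_ik_i'$ for $i\le r$ and $K_i=0$ otherwise. Then
$$
A_c'K_i+K_iA_c+K_iS_iK_i=0\quad\text{for all } i.
$$

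Let $A=A_c+\sum_jS_jK_j$. We have $k_i'A=\sum_j\Lambda_{ij}k_j'$, and $A=A_c$ on the invariant subspace $\{k_1,\dots,k_r\}^\perp$. Thus $h'A=ah'$, and the other $n-1$ eigenvalues of $A$ have negative real parts. Also $Sh\neq0$, since otherwise $h'A_c=ah'$.

The matrix $H_0=2ahh'/(h'Sh)$ solves (2) with $Q=0$. Passing from $A$ to $A-SH_0$ replaces the eigenvalue $a$ by $-a$ and preserves the others. So the feedback $u_i=-B_i'H_0x$ is stabilizing and has expected total energy $\operatorname{tr}(XH_0)$.

We now perturb this solution. Let $Y\succ0$ solve $A_c'Y+YA_c=-I$, and put
$$
K_i^\varepsilon=K_i+\varepsilon^2Y,\qquad A_c^\varepsilon=A_c-\varepsilon I,\qquad A^\varepsilon=A_c^\varepsilon+\sum_jS_jK_j^\varepsilon .
$$
These matrices solve (1) with the weights
$$
Q_i^\varepsilon=\varepsilon^2I+2\varepsilon K_i^\varepsilon-\varepsilon^2(YS_iK_i+K_iS_iY)-\varepsilon^4YS_iY .
$$
Since $\varepsilon^2(YS_iK_i+K_iS_iY)\preceq\varepsilon K_i+\varepsilon^3YS_iK_iS_iY$, we have $Q_i^\varepsilon\succeq(\varepsilon^2-O(\varepsilon^3))I\succ0$ for small $\varepsilon>0$.

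As $\varepsilon\to0$, the equilibrium cost tends to $\sum_ik_i'Xk_i$. The team can still use $u_i=-B_i'H_0x$, so $\limsup J^\circ\le\operatorname{tr}(XH_0)$. This proves (4). ∎

*Proof of Theorem 1.* **Upper bound.** For selfish players $W_j=S_j$. If $\kappa<\infty$, Lemma 1 gives $\operatorname{tr}(S(K-H))\le(\kappa-1)\operatorname{tr}(SH)$. If also $\operatorname{ran}X=\operatorname{ran}S$, then, because $K-H\succeq0$,
$$
\frac{\operatorname{tr}(X(K-H))}{\operatorname{tr}(XH)}\le(\kappa-1)[X:S][S:X].
$$
For matched $X$, the product $[X:S][S:X]$ equals $1$.

**Lower bound.** Lemma 2 with $r=1$ and $k_1=v$ gives $\rho^*(X)\ge v'Sv/v'S_1v$ whenever $v'S_1v>0$ and $v'Xv>0$. Such vectors are dense, so $\rho^*(X)\ge[S:S_1]$. Relabeling the players gives $\rho^*(X)\ge\kappa$ for every $X$. This proves (i). It also shows that $\rho^*(X)=\infty$ unless every $B_i$ has the same range as $S$.

**The remaining case.** Suppose that every $B_i$ has range $\operatorname{ran}S$, but $\operatorname{ran}X\ne\operatorname{ran}S$. Then there are vectors $v,w$ with $v'Sv>0$ and $w'Xw>0$ such that either $Sw=0$ or $Xv=0$. They are linearly independent. Put $s_i=v'S_iv>0$. The matrix
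$$
\Lambda_0=\begin{pmatrix}s_1/2&s_2\\ s_1&s_2/2\end{pmatrix}
$$
has positive entries and negative determinant. Its positive eigenvalue therefore has a positive left eigenvector $(c_1,c_2)$, which we normalize by $c_1+c_2=1$. Apply Lemma 2 to
$$
k_1=v+tc_2w,\qquad k_2=v-tc_1w .
$$

If $Sw=0$, then $\Lambda=\Lambda_0$ and $h=v$ for all $t\neq0$. The right side of (4) diverges as $t\to\infty$.

If $Xv=0$, let $t\to0$. The positive eigenvalue is simple, so with $\ell_1+\ell_2=1$ we have $\ell_i=c_i+O(t)$. Hence $h=v+O(t^2)w$ and $h'Xh=O(t^4)$. On the other hand, $\sum_ik_i'Xk_i=t^2(c_1^2+c_2^2)\,w'Xw$. Again (4) diverges. ∎

In particular, a deterministic $x_0$ admits a uniform bound only if every player acts solely along $x_0$. Outside that case, some averaging over initial states is necessary.

### 3.3 Price of Cooperation (PoC)

Selfish players whose inputs have different ranges can be arbitrarily inefficient. Any positive level of altruism prevents this.

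**Theorem 2** [Altruism]. *Let $0<\alpha\le1$ and suppose that $\alpha_{ij}\ge\alpha$ for all $i,j$. For a matched initial state and arbitrary $n$, $N$, $A$, $B_i$ and $Q_i$,*
$$
\rho^{FB}\le\frac1{\alpha(2-\alpha)} .
$$
*No smaller constant is valid for all $N$.*

*Proof.* We have $W_j\succeq\alpha(2-\alpha)S$, so Lemma 1 gives the bound.

For sharpness, take $n=1$, $A=B_i=1$, $Q_i=q/N$, and $\alpha_{ij}=\alpha$ for $i\ne j$. Put $\theta=\alpha+(1-\alpha)/N$. Then $K_i=k/N$ is a stabilizing solution of (1) when $k$ is the positive root of $2k+q=N\theta(2-\theta)k^2$. The team solution satisfies $2H+q=NH^2$. As $q\to0$, the ratio $k/H$ tends to $1/(\theta(2-\theta))$. Finally let $N\to\infty$. ∎

The PoC of [5] is defined player by player. Its total-cost version is the worst altruistic equilibrium cost divided by the worst selfish one. Under the hypotheses of Theorem 2, this ratio lies between $1/\kappa$ and $1/(\alpha(2-\alpha))$.

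### 3.4 Finite Horizon

The upper bounds do not depend on stationarity. Consider a game on $[0,t_f]$ with continuous time-varying coefficients, and with nonnegative terminal weights whose sum is positive definite. Let $x(0)=0$, and add independent unit white noise at every input.

**Proposition 1.** *Consider a linear feedback NE given by the coupled Riccati differential equations. If $S(t)\preceq cW_j(t)$ for all $j$ and $t$, its expected total cost is at most $c$ times the optimum.*

*Proof.* Equations (1) and (2) hold with $\dot K_i$ and $\dot H$ added on the left. We have $K\succeq H\succ0$ and $K(t_f)=H(t_f)$. The two costs are $\int\operatorname{tr}(SK)\,dt$ and $\int\operatorname{tr}(SH)\,dt$.

Put $\Delta=\log\det K-\log\det H\ge0$. The computation in Lemma 1 gives
$$
\dot\Delta\ge\sum_j\operatorname{tr}(W_jK_j)-\operatorname{tr}(SH)\ge c^{-1}\operatorname{tr}(SK)-\operatorname{tr}(SH).
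$$
Integrate, and use $\Delta(t_f)-\Delta(0)\le0$. ∎

### 3.5 Games with a Common Channel

A *common-channel game* has selfish players, $B_1=\dots=B_N=B$ after normalization, and $X=BB'$. Up to signs of the controls and the scale of $x_0$, this includes every scalar game with the weights $\bar\mu$ of [5]. The matrices $Q_i$ remain arbitrary.

For $s>0$, let $H_s$ be the stabilizing solution of $A'H_s+H_sA+Q-sH_sBB'H_s=0$. Define
$$
g(s)=s\operatorname{tr}(B'H_sB)=\mathbb E\,\min_u\int_0^\infty\big(s\,x'Qx+|u|^2\big)dt,\qquad \dot x=Ax+Bu. \tag{5}
$$
The function $g$ is positive, smooth, increasing and concave. The team optimum is $J^\circ=g(N)/N$. The number $g(1)$ is the least total cost when only one player acts.

**Theorem 3** [Extreme equilibrium costs]. *Every feedback NE of a common-channel game satisfies*
$$
\frac{g(2-1/N)}{2-1/N}\le J\le g(1). \tag{6}
$$
*For every $(A,B,Q)$, each bound is attained for some decomposition $Q=\sum_iQ_i$. The total costs of any two feedback NE differ by a factor of at most $2-1/N$.*

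The upper bound rests on a determinant inequality.

**Lemma 3.** *Let $T_1,\dots,T_N$ be complex $m\times m$ matrices such that each $C_i=I-T_i$ is a contraction. Let $\mathcal F$ be the block matrix with $\mathcal F_{ii}=I$ and $\mathcal F_{ij}=T_j$ for $i\ne j$. Then*
$$
|\det\mathcal F|^2\le\det D,\qquad\text{where } D=I+\sum_{i\ne j}T_i^*T_j .
$$

*Proof.* With $T=\sum_iT_i$, expansion gives
$$
D=(I-T)^*(I-T)+\sum_i(I-C_i^*C_i)\succeq0. \tag{7}
$$

Suppose first that all $C_i$ are unitary. Then $\det D=|\det(I-T)|^2$. The matrix $\mathcal F$ is $\operatorname{diag}(C_i)$ plus the matrix whose block rows all equal $[T_1,\dots,T_N]$. Since $T_iC_i^{-1}=-T_i^*$,
$$
\det\mathcal F=\prod_i\det C_i\cdot\det\Big(I+\sum_iT_iC_i^{-1}\Big)=\prod_i\det C_i\cdot\det(I-T^*).
$$
So equality holds in this case.

In general, write singular value decompositions $C_i=U_i\operatorname{diag}(\sigma_{ik})V_i$. Replace each $\sigma_{ik}\in[0,1]$ by an independent random point of the unit circle, distributed according to the Poisson kernel at $\sigma_{ik}$. If $\sigma_{ik}=1$, leave it unchanged. This produces independent random unitary matrices $\hat C_i$ with mean $C_i$. Let $\hat D$ and $\hat{\mathcal F}$ be the corresponding matrices. By independence, $\mathbb E\hat D=D$.

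The determinant of $\mathcal F$ is a polynomial in the $\sigma_{ik}$, so the logarithm of its modulus is subharmonic in each of them. Using this fact, the unitary case, and concavity of $\log\det$, we obtain
$$
\log|\det\mathcal F|^2\le\mathbb E\log|\det\hat{\mathcal F}|^2=\mathbb E\log\det\hat D\le\log\det D. \qquad∎
$$

*Proof of Theorem 3.* **Lower bound.** Put $s=2-1/N$. Sum (1) and use $\sum_iK_iBB'K_i\succeq KBB'K/N$. This gives
$$
(A-sBB'K)'K+K(A-sBB'K)+Q+sKBB'K\preceq0 .
$$
Hence $u=-sB'Kx$ is stabilizing, and its cost $\int(x'Qx+|u|^2/s)\,dt$ is at most $x_0'Kx_0$. Therefore $H_s\preceq K$.

**Upper bound.** Define
$$
G(z)=(zI-A_c)^{-1}B,\qquad T_i=B'K_iG,\qquad T=\sum_{i=1}^NT_i,\qquad T_0=B'H_1G .
$$
For purely imaginary $z$ and real symmetric $Y$,
$$
-G^*(A_c'Y+YA_c)G=B'YG+G^*YB .
$$
Applied to (1), this gives the return-difference identity
$$
G^*Q_iG=I-(I-T_i)^*(I-T_i). \tag{8}
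$$
So each $I-T_i$ is a contraction on the imaginary axis.

Next substitute $A=A_c+BB'K$ in the equation for $H_1$. The same computation gives
$$
G^*QG=(I-T)^*T_0+T_0^*(I-T)+T_0^*T_0 .
$$
Together with (7) and (8), this shows that $D=(I-T+T_0)^*(I-T+T_0)$ on the axis. Thus $\det D=|\varphi|^2$ there, where
$$
\varphi(z)=\det(I-T+T_0)=\frac{\det(zI-A+BB'H_1)}{\det(zI-A_c)}=1+\frac{g(1)-J}{z}+O(z^{-2}).
$$

Both $A-BB'H_1$ and $A_c$ are Hurwitz. So $\psi=\det\mathcal F/\varphi$ is a bounded rational function on the closed right half-plane. By Lemma 3 and the maximum principle, $|\psi|\le1$ there.

The diagonal blocks of $\mathcal F$ are identities and the other blocks are $O(1/z)$. Hence $\det\mathcal F=1+O(z^{-2})$, and
$$
\psi(z)=1+\frac{J-g(1)}z+O(z^{-2}).
$$
Letting $z\to+\infty$ along the real axis yields $J\le g(1)$.

**Attainment.** For $Q_i=Q/N$, the matrices $K_i=H_{2-1/N}/N$ solve (1). For $Q_1=Q$ and all other $Q_i=0$, a solution is $K_1=H_1$ with all other $K_i=0$. Both solutions are stabilizing by Lyapunov's theorem. The last assertion of the theorem holds because $g$ is increasing. ∎

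The example that gives the value $N$ in Theorem 1 has an exponentially unstable plant. Without such instability, the dimension governs the loss. Let $\mathcal G(n,N)$ be the class of common-channel games of dimension $n$ with $N$ players in which $A$ has no eigenvalue with positive real part.

**Theorem 4** [Growth in $N$].
$$
N^{1-1/(2n)}\le\sup_{\mathcal G(n,N)}\rho^{FB}\le\min\big\{N^{1-1/(8n)},\ 64n\,N^{1-1/(2n)}\big\}.
$$

We first establish two growth estimates for $g$.

**Lemma 4.** *For a game in $\mathcal G(n,N)$:*

*(a) $g(s)\le8n\,s\,g'(s)$ for all $s>0$, where $g'$ denotes the derivative;*

*(b) $g(1)\le64n\,N^{-1/(2n)}g(N)$.*

*Proof.* Let $\Phi(\omega)=B'(-\imath\omega I-A')^{-1}Q(\imath\omega I-A)^{-1}B$, and denote its eigenvalues by $\phi_k\ge0$. Let $a_j$ and $b_j$ be the eigenvalues of $A$ and of $A-sBB'H_s$. For $\operatorname{Re}z>0$, put
$$
f(z)=\sum_{j=1}^n\big(\operatorname{Log}(z-b_j)-\operatorname{Log}(z-a_j)\big)=\frac{g(s)}z+O(z^{-2}).
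$$
Kalman's identity [15] gives
$$
w(\omega):=2\operatorname{Re}f(\imath\omega)=\log\det(I+s\Phi(\omega))\ge0 .
$$
The symmetric integral of $\log|(\imath\omega-b)/(\imath\omega-a)|^2$ over the real line is $2\pi(|\operatorname{Re}b|-|\operatorname{Re}a|)$. We obtain the classical Bode-type formula and its derivative:
$$
g(s)=\frac1{2\pi}\int\log\det(I+s\Phi)\,d\omega,\qquad
sg'(s)=\frac1{2\pi}\int\sum_k\frac{s\phi_k}{1+s\phi_k}\,d\omega. \tag{9}
$$

(a) We compose $f$ with a conformal map of a strip, a standard device in the theory of conjugate functions. Since $|\operatorname{Im}f|\le n\pi$, the function $\Theta=\tanh(f/4n)$ is analytic and bounded by $1$ in the right half-plane. It equals $g(s)/(4nz)+O(z^{-2})$ at infinity. Cauchy's theorem on large half-discs gives
$$
\int\operatorname{Re}\Theta(\imath\omega)\,d\omega=\frac{\pi g(s)}{4n}.
$$
For $\xi\ge0$ and $|\eta|\le\pi/4$,
$$
\operatorname{Re}\tanh(\xi+\imath\eta)=\frac{\sinh2\xi}{\cosh2\xi+\cos2\eta}\le\tanh2\xi .
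$$
Therefore
$$
\operatorname{Re}\Theta(\imath\omega)\le\tanh\frac w{4n}\le1-e^{-w}=1-\prod_k\frac1{1+s\phi_k}\le\sum_k\frac{s\phi_k}{1+s\phi_k}.
$$
Integrating and using (9) proves (a).

(b) We use the Remez inequality [18]. If $p$ is a real polynomial of degree at most $d$, and $E$ is a subset of positive measure of a compact interval $\mathcal I$, then
$$
\max_{\mathcal I}|p|\le(4|\mathcal I|/|E|)^d\sup_E|p| .
$$

Write $\operatorname{tr}\Phi=p/q$, where $q=|\det(\imath\omega I-A)|^2$ has degree $2n$ and $p\ge0$ has smaller degree. For $t>0$, the set $O_t=\{p>tq\}$ is a finite union of bounded intervals. Cover it by finitely many intervals $\mathcal I$ with disjoint interiors and $|\mathcal I\cap O_t|=|\mathcal I|/2$. To do so, start at the left end of the uncovered part and stop when the density of $O_t$ first falls to $1/2$.

On $\mathcal I\setminus O_t$ we have $p\le tq$, so the Remez inequality gives $\max_{\mathcal I}p\le8^{2n}t\max_{\mathcal I}q$. On $E=\mathcal I\cap O_{Nt}$ it follows that $q\le8^{2n}N^{-1}\max_{\mathcal I}q$. The Remez inequality for $q$ now gives $|E|\le32N^{-1/(2n)}|\mathcal I|$. Summing over the intervals,
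$$
|O_{Nt}|\le64N^{-1/(2n)}|O_t| .
$$
Since $\int\log(1+s\operatorname{tr}\Phi)\,d\omega=\int_0^\infty|O_{t/s}|\,(1+t)^{-1}dt$, we get
$$
\int\log(1+\operatorname{tr}\Phi)\,d\omega\le64N^{-1/(2n)}\int\log(1+N\operatorname{tr}\Phi)\,d\omega .
$$
Finally, $\Phi$ has rank at most $n$, so
$$
\log(1+s\operatorname{tr}\Phi)\le\log\det(I+s\Phi)\le n\log(1+s\operatorname{tr}\Phi).
$$
Part (b) now follows from (9). ∎

*Proof of Theorem 4.* By Theorem 3, $\rho^{FB}\le Ng(1)/g(N)$, with equality for a suitable decomposition of $Q$. Lemma 4(a) integrates to $g(N)\ge N^{1/(8n)}g(1)$, which gives the first upper bound. Lemma 4(b) gives the second.

For the lower bound, take the integrator chain $y^{(n)}=\sum_iu_i$, with $x=(y,\dots,y^{(n-1)})$ and $x'Qx=y^2+\varepsilon|x|^2$. As $\varepsilon\downarrow0$, $\Phi$ decreases to $\omega^{-2n}$. By (9) and dominated convergence, there is a constant $c_n>0$ such that
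$$
g(s)\to c_ns^{1/(2n)},\qquad g'(1)\to c_n/(2n). \tag{10}
$$
Hence $Ng(1)/g(N)\to N^{1-1/(2n)}$. ∎

## 4 Open-Loop LQ Differential Games

The following aggregation property is elementary.

**Lemma 5.** *In every open-loop NE of a common-channel game, $u=\sum_iu_i$ is the minimizer in (5) for $s=1$. Moreover,*
$$
J\ge g'(1)+\frac{g(1)-g'(1)}N, \tag{11}
$$
*with equality if all $u_i$ coincide. If $Q_i=Q/N$ for all $i$, then $u_i=u/N$ is an open-loop NE.*

*Proof.* By convexity, the Nash condition for Player $i$ is
$$
\int_0^\infty(x'Q_i\xi+u_i'v)\,dt=0 \tag{12}
$$
for all square-integrable pairs $(\xi,v)$ with $\dot\xi=A\xi+Bv$ and $\xi(0)=0$. The sum of these conditions over $i$ is the optimality condition for (5) with $s=1$. When $Q_i=Q/N$, dividing that condition by $N$ proves the last assertion.

By the envelope theorem, $\mathbb E\int x'Qx\,dt=g'(1)$, and so $\mathbb E\int|u|^2dt=g(1)-g'(1)$. Now use $\sum_i|u_i|^2\ge|u|^2/N$. ∎

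Thus open-loop equilibrium trajectories obey $\dot x=A^{OL}x$, where $A^{OL}=A-BB'H_1$. The team trajectory obeys $\dot x=A^\circ x$, where $A^\circ=A-NBB'H_N$. The inequalities $J\le g(1)\le g(N)$ for a feedback NE therefore compare total damping.

**Corollary 1.** *In a common-channel game, every feedback NE satisfies $-\operatorname{tr}A_c\le-\operatorname{tr}A^{OL}\le-\operatorname{tr}A^\circ$.*

In this sense the open-loop trajectory is closer to the optimum. Its cost can nevertheless be far larger, because the individual controls may cancel each other.

**Theorem 5** [Unbounded open-loop PoA]. *Fix $N\ge2$, $\alpha\in[0,1)$ and $\gamma>0$. Let $n=2$, $A=0$, $B_i=X=I$, and $\alpha_{ij}=\alpha$ for $i\neq j$. There is a family of weights with $0\prec Q_i\preceq(1+\gamma)Q_j$ for all $i,j$, for which both kinds of equilibria exist, $\rho^{FB}\le N$, and $\rho^{OL}\to\infty$.*

*Proof.* Let $\theta=\alpha+(1-\alpha)/N$ and $(\eta_1,\dots,\eta_N)=(1,-1,0,\dots,0)$. For $\varepsilon\in(0,1]$ and $\delta>0$, put
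$$
K=\begin{pmatrix}1&0\\0&\varepsilon\end{pmatrix},\qquad P=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad K_i=\frac KN+\eta_i\delta\varepsilon P .
$$
Then $A_c=-N\theta K$ is Hurwitz, and (1) holds with
$$
Q_i=\theta(2-\theta)K^2+\eta_i\theta(N-1+\alpha)\delta\varepsilon(1+\varepsilon)P-\eta_i^2(1-\alpha)^2\delta^2\varepsilon^2I .
$$
We have $K^{-1}Q_iK^{-1}=\theta(2-\theta)I+O(\delta)$, uniformly in $\varepsilon$. Fix $\delta$ so small that $0\prec Q_i\preceq(1+\gamma)Q_j$.

A feedback NE exists by construction, and $J^\circ\le\operatorname{tr}K\le2$. Since $W_j\succeq S_j=S/N$, Lemma 1 gives $\rho^{FB}\le N$.

Let $\tilde Q_i=(1-\alpha)Q_i+\alpha Q$ and $\Omega=(\sum_i\tilde Q_i)^{1/2}$. The matrix $\Omega$ is diagonal, and $\Omega_{22}=c\varepsilon$ with $c>0$ independent of $\varepsilon$. Set
$$
x(t)=e^{-\Omega t}x_0,\qquad u_i=-\tilde Q_i\Omega^{-1}x .
$$
Then $\dot x=\sum_iu_i$ and $\dot u_i=\tilde Q_ix$. Integration by parts gives (12) with $\tilde Q_i$ in place of $Q_i$, so this is an open-loop NE.

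Starting from $x_0=(0,1)'$, the first coordinate of $u_1$ is
$$
-(1-\alpha)\theta(N-1+\alpha)\,\delta(1+\varepsilon)\,c^{-1}e^{-c\varepsilon t}.
$$
Its energy is at least a positive constant times $1/\varepsilon$. Since $X=I$, this energy is a lower bound for $J$. Let $\varepsilon\to0$. ∎

## 5 Price of Information (PoI)

Neither of the scalar bounds $\sqrt2/2$ and $\sqrt2$ extends to plants of arbitrary dimension, even when all eigenvalues of the plant are zero.

**Theorem 6** [Range of the PoI]. *Let the players be selfish and the initial state matched.*

*(i) Every game satisfies $\chi\ge1/\kappa$.*

*(ii) For every $N\ge2$, $\ \sup_{\mathcal G(2,N)}\chi=\infty$.*

*(iii) For every $n\ge1$ and $N\ge2$,*
$$
\frac1N+\Big(1-\frac1N\Big)\frac1{8n}\le\inf_{\mathcal G(n,N)}\chi\le\frac1n+\frac2N .
$$

*Proof.* Part (i) follows from Theorem 1 and $\rho^{OL}\ge1$. Part (ii) is Theorem 5 with $\alpha=0$.

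For (iii), inequalities (6) and (11) give
$$
\chi\ge\frac1N+\Big(1-\frac1N\Big)\frac{g'(1)}{g(1)} .
$$
Lemma 4(a) then yields the lower bound.

For the upper bound, take the integrator chain from the proof of Theorem 4, with $Q_i=Q/N$. In any open-loop NE, (12) shows that $u_i-u_j$ is orthogonal to the $n$th derivative of every test function on $(0,\infty)$. It is therefore a square-integrable polynomial, and so it vanishes. Hence the open-loop NE is unique and equality holds in (11).

The worst feedback cost is at least the left side of (6). By (10),
$$
\limsup_{\varepsilon\to0}\chi\le\Big(2-\frac1N\Big)^{1-\frac1{2n}}\Big[\frac1{2n}+\frac1N\Big(1-\frac1{2n}\Big)\Big]\le\frac1n+\frac2N. \qquad∎
$$

For $n=1$, the middle expression tends to $\sqrt2/2$ as $N\to\infty$, which is the constant found in [5]. For general $n$ its limit is $2^{-1/(2n)}/n$.

## 6 Applications and Illustrations

### 6.1 Flow Control with Several Bottlenecks

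The flow control example of [5] has one queue and identical users. Suppose instead that there are $n$ queues, that every user can adjust her rate into each of them, and that $X=I$. Then $\dot x=\sum_iu_i$. The users have unit control weights and equal social weights, but may value the queues through different, non-commuting matrices $Q_i$.

Here $g(s)=\sqrt s\,\operatorname{tr}Q^{1/2}$. By Theorem 3, every selfish feedback NE satisfies
$$
\frac N{\sqrt{2N-1}}\le\frac J{J^\circ}\le\sqrt N .
$$
The left side is the value computed in [5]. Additional queues and differing preferences therefore raise it by a factor of less than $\sqrt2$. Under open-loop play, Theorem 5 shows that two queues already allow an arbitrarily large loss.

### 6.2 Partial Cooperation

Suppose that the players have a common input matrix and the initial state is matched. Suppose also that each player's cost receives full weight from at least $d$ players, herself included. Then $W_j\succeq(d/N)S$, and Lemma 1 gives $\rho^{FB}\le N/d$. In particular, $k$ coalitions of equal size have PoA at most $k$.

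With arbitrary input matrices and a matched initial state, Theorem 2 shows that players who give at least half weight to each other's costs have PoA at most $4/3$.

## 7 Conclusion

We have characterized when the PoA of stabilizing linear feedback equilibria is bounded uniformly over plants and state weights. For matched initial states we have found its exact worst-case value and the sharp bound under altruism. Open-loop equilibria obey neither bound once the state has two dimensions, so these guarantees depend on feedback information.

Several questions remain open. For unmatched initial states with the correct range, Theorem 1 gives only two-sided estimates. The constants in Theorems 4 and 6 have not been optimized. We have not treated the individual PoC, or equilibria in nonlinear or memory strategies.
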